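# ON THE MAXIMAL NUMBER OF RANK-(1, L, L) TERMS OF AN IDENTIFIABLE REAL 3-TENSOR IN AN ORTHOGONAL FRAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real $I\times J\times K$ tensors that are sums of $R\le I$ terms of multilinear rank $(1,L,L)$, $1\le L<\min\{J,K\}$, with orthonormal first factors. We determine how large $R$ can be if the decomposition is essentially unique. The sharp bound is $JK$ for every such $L$ when $J,K\ge3$, and $\max\{J,K\}$ when $\min\{J,K\}=2$. In contrast, almost every decomposition with more than $2(J-L)(K-L)+1$ terms is not unique. For $J,K\ge3$ and $R\le JK$, we also show that the least squares fit of the model is essentially unique on a nonempty open set of data. The proofs use a quadratic form that is nonnegative on the matrices of rank at most $L$ and has exactly $JK$ projective zeros there, all independent.

*2020 Mathematics Subject Classification.* 15A69, 14P10, 14M12.

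*Key words and phrases.* Block term decomposition, orthogonal frame, exact identifiability, nonnegative quadratic form, variety of minimal degree.

## 1. Introduction

### 1.1. Content of the paper

Decompositions in terms of multilinear rank $(1,L_r,L_r)$, introduced by De Lathauwer [9], are used to separate sources that are matrices of low rank. The sources can be recovered only if the decomposition is unique. Yang, Che, Liu, Kang, Peng, Xiao and Cheng [14] treat both exact identifiability, a property of one tensor, and generic identifiability, a property of almost all tensors in the model. They also consider decompositions in an *orthogonal frame*, for which they give an exact criterion [14, Theorem 1.10]. We ask how far exact identifiability extends in that setting:

> *How many terms can an essentially unique decomposition in an orthogonal frame have?*

Generic results give lower bounds. For equal ranks $L$, Domanov and De Lathauwer [10, Theorem 2.16] prove generic uniqueness for $R\le\min\{I,(J-L)(K-L)\}$ without using orthogonality. For $L=1$, Sørensen et al. [13] show that orthogonality relaxes the uniqueness conditions. For $L=1$ and large $J=K$, the value $R=JK$ can also be reached through generic identifiability of Segre–Veronese varieties [5, Theorem 4.8]. However, no generic result can go beyond $R=2(J-L)(K-L)+1$ (Remark 1). For $n\times n$ matrices of rank $n-1$ this means three terms. We show that the answer in that case is $n^2$ for all $n\ge3$, and we settle the equal-rank question in every format.

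We certify uniqueness by a nonnegative quadratic form. This idea is familiar from the simplicial faces of the set of separable quantum states, studied by Alfsen and Shultz [2] and by Ha and Kye [12]. For $J=K=3$ and $L=1$, Buckley and Šivic [7] construct nonnegative forms with 8, 9 and 10 zeros. Our task is to show that a certificate exists for all $J,K\ge3$ and all $L<\min\{J,K\}$. We use the theorem of Blekherman, Sinn and Velasco [3], which extends [4], to control a possible positive-dimensional zero set. We then exclude that set by a degree count. This step is in the spirit of the study of contact loci by Chiantini and Ciliberto [8], but our points of contact are not general points.

### 1.2. Definitions

Tensors are real unless stated otherwise. Put $E=\mathbb R^{J\times K}$, with the Frobenius inner product, and $N=JK$. Given $1\le L<\min\{J,K\}$, let
$$V=\{X\in E:\operatorname{rank}X\le L\}.$$
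We identify a quadratic form $q$ on $E$ with a self-adjoint operator, so that $q(X)=\langle qX,X\rangle$.

**Definition 1.1** (see Definitions 1.4 and 1.6 in [14]). A decomposition of $\mathcal X\in\mathbb R^{I\times J\times K}$ *in an orthogonal frame*, with ranks $L_1,\dots,L_R$, is an expression
$$\mathcal X=\sum_{r=1}^R a_r\otimes X_r,$$
where $a_1,\dots,a_R$ are orthonormal, $\operatorname{rank}X_r=L_r$, and no two $X_r$ are collinear. It is *essentially unique* if every such decomposition of $\mathcal X$ with these ranks has the same summands, up to order.

Our results do not change if a competing decomposition is only required to have ranks at most $L_r$.

**Definition 1.2.** A quadratic form $q$ on $E$ is a *certificate* for $V$ if it is nonnegative on $V$ and there is a basis $X_1,\dots,X_N$ of $E$, consisting of matrices of rank $L$, such that

1. the zeros of $q$ on $V$ are exactly the multiples of $X_1,\dots,X_N$;
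2. the Hessian of $q|_V$ at $X_r$ has kernel $\mathbb RX_r$, for every $r$.

### 1.3. Main results

**Theorem 1.3.** *Let $1\le L<\min\{J,K\}$ and $1\le R\le I$. Some tensor in $\mathbb R^{I\times J\times K}$ has an essentially unique decomposition in an orthogonal frame with $R$ terms of rank $(1,L,L)$ if and only if*
$$R\le\begin{cases}JK,&\min\{J,K\}\ge3,\\ \max\{J,K\},&\min\{J,K\}=2.\end{cases}$$

**Remark 1.** Let $V^\circ$ be the manifold of matrices of rank $L$. Its codimension is $c=(J-L)(K-L)$. Rotating a frame within its span gives the map
$$O(R)\times(V^\circ)^R\to E^R,\qquad (Q,X_1,\dots,X_R)\mapsto\Big(\sum_sQ_{rs}X_s\Big)_{1\le r\le R},$$
and the points of one fibre are decompositions of one tensor. If $R>2c+1$, the source has larger dimension than the target. The rank of the differential does not depend on $Q$. By the constant rank theorem, almost every decomposition then lies in a fibre of positive dimension and is not unique. Over $\mathbb C$, with the complex orthogonal group, this holds for every decomposition. So for $R>2c+1$, Theorem 1.3 is a real phenomenon.

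Identifiable tensors are thus exceptional within the model when $R>2c+1$. Nevertheless, fitting the model to data produces them on a set of data of positive measure.

**Theorem 1.4.** *Let $J,K\ge3$, $1\le L<\min\{J,K\}$ and $1\le R\le\min\{I,JK\}$. There is a nonempty open set of tensors $\mathcal Y\in\mathbb R^{I\times J\times K}$ for which the problem*
$$\min\Big\|\mathcal Y-\sum_{r=1}^Ra_r\otimes X_r\Big\|^2,\qquad a_1,\dots,a_R\ \text{orthonormal},\quad X_r\in V,$$
*has exactly one solution up to order and signs. Its matrices $X_r$ have rank $L$ and are linearly independent, and the solution depends analytically on $\mathcal Y$.*

For unequal ranks, $R\le JK$ is still necessary, and we have the following sufficient condition.

**Theorem 1.5.** *Let $J\ge3$ and $R\le I$. Suppose that $L_1,\dots,L_R$ take the values $J>\ell_1>\dots>\ell_m\ge1$, with multiplicities $n_1,\dots,n_m$. If*
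$$\sum_{j=1}^m\max\{3,\ \ell_j+1,\ \lceil n_j/J\rceil\}\le K,$$
*then some tensor in $\mathbb R^{I\times J\times K}$ has an essentially unique decomposition in an orthogonal frame with ranks $L_1,\dots,L_R$. In particular, this holds if $R\le JK-J\sum_j(\ell_j+2)$.*

All three theorems rest on the next one.

**Theorem 1.6.** *If $J,K\ge3$ and $1\le L<\min\{J,K\}$, then $V$ has a certificate.*

### 1.4. Outline of the paper

Section 2 shows that a certificate forces uniqueness and derives Theorems 1.3–1.5 from Theorem 1.6. Section 3 proves Theorem 1.6.

## 2. Algebraic criteria of uniqueness

For a quadratic form $q$ on $E$, let $\tilde q=\mathrm{id}\otimes q$, a quadratic form on $\mathbb R^I\otimes E$. For every orthonormal family $(a'_s)$,
$$\tilde q\Big(\sum_sa'_s\otimes X'_s\Big)=\sum_sq(X'_s).\tag{1}$$

**Lemma 2.1.** *Let $q$ be a certificate with zeros $X_1,\dots,X_N$. Let $\mathcal X=\sum_{r=1}^Ra_r\otimes X_r$, with $R\le N$ and $(a_r)$ orthonormal. Suppose also that $\mathcal X=\sum_{s=1}^{R'}a'_s\otimes X'_s$, with $(a'_s)$ orthonormal and $X'_s\in V$.*

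*Then each $X'_s$ is a multiple of one of $X_1,\dots,X_R$. Moreover, $a_r\otimes X_r$ is the sum of the terms for which $X'_s$ is a nonzero multiple of $X_r$. If $R'=R$, the two decompositions have the same summands.*

*Proof.* By (1), $\sum_sq(X'_s)=\sum_rq(X_r)=0$. Hence each $X'_s$ is a zero of $q$. Contracting $\mathcal X$ with $a'_s$ gives $X'_s=\sum_{r\le R}\langle a'_s,a_r\rangle X_r$, so $X'_s$ is a multiple of some $X_r$ with $r\le R$. Now compare the coefficients of the independent matrices $X_1,\dots,X_R$. □

### 2.1. Proof of Theorem 1.3

*Proof.* First, uniqueness forces the $X_r$ to be independent, whatever their ranks. Indeed, suppose $\sum\lambda_rX_r=0$ with $v=\sum\lambda_ra_r\ne0$, and let $\sigma$ be the reflection in $v^\perp$. Then $\mathcal X=\sum\sigma(a_r)\otimes X_r$. Some $a_r$ has moved and no two $X_r$ are collinear, so this decomposition is different. Thus $R\le JK$ is necessary. For $J,K\ge3$ it is sufficient, by Theorem 1.6 and Lemma 2.1.

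It remains to treat $J=2\le K$, where $L=1$. If $R\le K$, take $X_r=(1,r)^Tc_r^T$ with $c_1,\dots,c_R$ independent. The only matrices of rank one in their span are multiples of the $X_r$. Uniqueness follows as in Lemma 2.1.

Let $R>K$, and assume that the $X_r$ are independent. After an invertible row operation, $X_r=(1,t_r)^Tc_r^T$. The two slices of $\mathcal X$ in the second mode are $C$ and $TC$, where
$$C=\sum_ra_rc_r^T,\qquad T=\sum_rt_ra_ra_r^T.$$
Since $R>K$, the span of the $a_r$ contains a unit vector $v$ with $v^TC=0$. On that span, $T'=T+vv^T$ has an orthonormal eigenbasis $(a'_r)$ with eigenvalues $t'_r$. As $T'C=TC$,
$$\mathcal X=\sum_ra'_r\otimes X'_r,\qquad X'_r=(1,t'_r)^T\big((a'_r)^TC\big).$$
The $X'_r$ are obtained from the $X_r$ by an orthogonal matrix, so they are independent and have rank one. The two decompositions differ, because $\sum t'_r=\sum t_r+1$. □

**Example 1.** Let $J=K=n\ge3$ and $L=n-1$. By Theorem 1.3, an identifiable tensor in an orthogonal frame can have $n^2$ terms. Now suppose that a decomposition with independent $a_r$ is unique among all decompositions with ranks at most $L$, orthogonal or not. Then the $X_r$ are independent, and their span contains only finitely many singular matrices up to scale [14, Theorem 1.7]. Some hyperplane of the span therefore contains no nonzero singular matrix. By [1], $R\le\rho(n)+1$, where $\rho(n)\le2\log_2n+2$ is the Radon–Hurwitz number. So orthogonality raises the maximal number of terms from at most logarithmic to quadratic in $n$.

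### 2.2. Proof of Theorem 1.4

*Proof.* Take $q$ and $\mathcal X$ as in Lemma 2.1. Choose $\varepsilon>0$ with $\varepsilon\|q\|\le\frac12$ in operator norm, and put $\mathcal Y_0=\mathcal X-\varepsilon\tilde q\mathcal X$. For a feasible $\mathcal X'=\sum a'_r\otimes X'_r$, write $\Delta=\mathcal X'-\mathcal X$. Using $\tilde q(\mathcal X)=0$ and (1), we get
$$\begin{aligned}\|\mathcal Y_0-\mathcal X'\|^2-\|\mathcal Y_0-\mathcal X\|^2&=\|\Delta\|^2+\varepsilon\tilde q(\mathcal X')-\varepsilon\tilde q(\Delta)\\&\ge\tfrac12\|\Delta\|^2+\varepsilon\sum_rq(X'_r).\end{aligned}\tag{2}$$
So the minimizers for $\mathcal Y_0$ are the decompositions of $\mathcal X$. By Lemma 2.1, they form one orbit under signed permutations.

Both sides of (2) vanish at the minimizer $(a_r,X_r)$. Hence the Hessian of the left side dominates that of the right side. A tangent vector in the kernel of the latter satisfies $\dot X_r=\lambda_rX_r$, by Definition 1.2, and also
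$$\sum_r(\dot a_r+\lambda_ra_r)\otimes X_r=0.$$
Thus $\dot a_r=-\lambda_ra_r$. Since $\dot a_r\perp a_r$, the tangent vector is zero. The minimizers are therefore nondegenerate.

We have $\|\mathcal X'\|^2=\sum\|X'_r\|^2$. So as $\mathcal Y\to\mathcal Y_0$, the minimizers for $\mathcal Y$ exist, stay bounded, and accumulate only at minimizers for $\mathcal Y_0$. Near each of these, the implicit function theorem gives exactly one critical point, analytic in $\mathcal Y$. These points form one orbit under signed permutations. Having rank $L$ and being independent are open conditions in $V^R$, which finishes the proof. □

### 2.3. Proof of Theorem 1.5

*Proof.* Choose disjoint blocks of columns of widths $K_j=\max\{3,\ell_j+1,\lceil n_j/J\rceil\}$. In block $j$, place $n_j$ of the zeros of a certificate for $J\times K_j$ matrices of rank at most $\ell_j$, and extend them by zero. Together with any orthonormal frame, these matrices define $\mathcal X$.

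Restrict a competing decomposition to the first block. By Lemma 2.1, each of the $n_1$ chosen matrices of rank $\ell_1$ occurs in it, up to a nonzero factor. Only $n_1$ terms may have rank $\ell_1$, so each occurs exactly once. The corresponding frame vectors then agree with ours up to sign. Each term is determined by $\mathcal X$ and its frame vector, so these $n_1$ terms agree with ours. Remove them and repeat with the next block.

The last assertion follows from $K_j\le n_j/J+\ell_j+2$. □

## 3. Proof of Theorem 1.6

We choose a nonnegative form whose zero set spans $E$ and is minimal in a suitable sense, and we prove that this set is projectively finite.

### 3.1. A family of nonnegative forms

Let $\mathcal Q$ be the space of quadratic forms on $E$, with the trace inner product, and let $D=\dim\mathcal Q$. Let $\mathcal P\subset\mathcal Q$ be the closed convex cone of forms that are nonnegative on $V$. For $q\in\mathcal P$, put
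$$Z(q)=\{X\in V:q(X)=0\},\qquad F(q)=\operatorname{conv}\{X\otimes X:X\in Z(q)\},\qquad\mathcal I(q)=F(q)^\perp.$$
Thus $\mathcal I(q)$ is the space of forms vanishing on $Z(q)$. The cone $F(q)$ is closed, and it is the intersection of $q^\perp$ with the dual cone of $\mathcal P$.

**Lemma 3.1.** *There is a nonempty smooth submanifold $B$ of $\mathcal Q$, contained in $\mathcal P$, on which the rank of the operator is locally constant and such that every $q\in B$ has the following properties.*

(a) *$Z(q)$ spans $E$, and $T_qB=\mathcal I(q)$.*

(b) *Let $q_t$ be a smooth curve in $B$ with $q_0=q$, and let $X^1,\dots,X^m\in Z(q)$ with $m\le N+1$. For small $t$, these points lift to smooth curves $X^i_t\in Z(q_t)$ along which the following data are constant: the rank of each $X^i_t$, the dimension of their span, and whether $q_tX^i_t=0$.*

(c) *$F(q)$ contains every positive semidefinite operator in its linear span.*

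*Proof.* Let $\mathcal P_s$ be the semialgebraic set of $q\in\mathcal P$ such that $Z(q)$ spans $E$ and $\dim F(q)=s$. If $q_t$ is a smooth curve in $\mathcal P$ and $X\in Z(q_0)$, then $q_t(X)$ has a minimum at $t=0$. Hence the velocity of the curve lies in $\mathcal I(q_0)$, and
$$\dim\mathcal P_s\le D-s.$$
Equality holds for $s=\dim F(0)$, because then $\mathcal P_s$ contains all forms vanishing on $V$. Fix the *smallest* $s$ for which $\mathcal P_s$ is nonempty and equality holds.

Choose a smooth semialgebraic manifold $B_0\subset\mathcal P_s$ of dimension $D-s$, on which the rank is locally constant, with $\dim(\mathcal P_s\setminus B_0)<D-s$. For each $m\le N+1$, consider the tuples $(q,X^1,\dots,X^m)$ with $q\in B_0$ and $X^i\in Z(q)$. Split this set into finitely many smooth semialgebraic manifolds on which the data in (b) are constant. Let $A$ be the union of

- the critical values of the projections of these manifolds to $B_0$;
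- the set $\mathcal P_s\setminus B_0$;
- the sets $\mathcal P_{s'}$ with $s'>s$.

By the semialgebraic Sard theorem [6, Chapter 9], $\dim\overline A<D-s$. Put $B=B_0\setminus\overline A$. Then (a) holds by dimension, and (b) holds because curves lift through submersions. Moreover, $\bigcup_{s'\ge s}\mathcal P_{s'}$ coincides with $B$ near each point of $B$.

Suppose that (c) fails at $q$. The cone $F(q)$ is closed and contains a positive definite operator. Hence some positive definite operator lies in $\operatorname{span}F(q)\setminus F(q)$. On the segment between these two operators we find a positive definite $S_0\in F(q)$ that is a limit of operators $S_n\in\operatorname{span}F(q)\setminus F(q)$.

By (a), $\operatorname{span}F(p)$ is the normal space of $B$ at $p$. The map $(p,S)\mapsto p-S$ is injective on a neighbourhood of $(q,0)$ in the normal bundle. After scaling $S_0$ and the $S_n$, we may assume that $(q,S_0)$ lies in this neighbourhood.

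For $y\in\mathcal Q$, let $p(y)$ be the nearest point of $\mathcal P$, and put $S(y)=p(y)-y$. These maps are continuous. They are characterized by $p(y)\in\mathcal P$ and $S(y)\in F(p(y))$. In particular, their values at $y_0=q-S_0$ are $q$ and $S_0$. For $y$ near $y_0$, the operator $S(y)$ is positive definite, so $Z(p(y))$ spans $E$. Therefore $p(y)\in B$, or $p(y)\in\mathcal P_{s'}$ for some $s'<s$.

Let $y_n=q-S_n$ with $n$ large. If $p(y_n)\in B$, injectivity gives $p(y_n)=q$ and $S_n=S(y_n)\in F(q)$, which is false. Since $B$ is closed in a neighbourhood of $q$, it follows that $p(y)\notin B$ for all $y$ near $y_n$. So an open subset of $\mathcal Q$ is covered by the sets
$$\{p-S:p\in\mathcal P_{s'},\ S\in F(p)\},\qquad s'<s.$$
Each nonempty one has dimension at most $\dim\mathcal P_{s'}+s'$, which is less than $D$ by the choice of $s$. This contradiction proves (c). □

### 3.2. The zero set

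Fix $q\in B$ and write $\mathcal I=\mathcal I(q)$. Let $Z\subset\mathbb P^{N-1}_{\mathbb C}$ be the Zariski closure of the projective set defined by $Z(q)$. We use the same letter for a projective set and its affine cone, and we extend the inner product bilinearly. The real points of $Z$ form $Z(q)$, and they are dense in every component.

We use two published results.

- **[3, Theorem 3.1].** Let $Z\subsetneq\mathbb P^{N-1}$ be reduced, with Zariski dense real points. Then $Z$ is 2-regular if and only if every positive semidefinite operator orthogonal to all quadrics containing $Z$ is a sum of operators $X\otimes X$ with $X\in Z$ real.
- **[11, Theorem 0.4].** The components of a reduced 2-regular scheme are varieties of minimal degree in their spans. They can be ordered so that, for every $i$,
$$(Z_1\cup\dots\cup Z_{i-1})\cap Z_i=\operatorname{span}(Z_1\cup\dots\cup Z_{i-1})\cap\operatorname{span}Z_i.$$

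By Lemma 3.1(c), our $Z$ is 2-regular. We also recall three classical facts about a variety of minimal degree (see [11, Theorems 0.1 and 0.2]). Its ideal in its span is generated by quadrics. It is nonsingular in codimension one. If its dimension is positive, its general curve section is a rational normal curve.

Call a component $Y$ of $Z$ an *end* if the union $Z'$ of the other components satisfies
$$Y\cap Z'=\operatorname{span}Y\cap\operatorname{span}Z'.$$
Denote this linear space by $\Pi$. In the ordering above, an isolated point lies outside the span of the preceding components. Consequently, if $Z$ is finite, it consists of $N$ independent points, all of them ends. If $Z$ is infinite, its last component of positive dimension is an end.

**Lemma 3.2.** *Let $X$ be a smooth point of an end $Y$.*

(a) *$(T_XY)^\perp$ is spanned by $Y^\perp$ and the vectors $fX$, $f\in\mathcal I$.*

(b) *If $\mu\in Y^\perp$ and $\lambda\in Z'^\perp$ are real, then $f=\lambda\otimes\mu+\mu\otimes\lambda$ lies in $\mathcal I$, and $fX=\langle\lambda,X\rangle\mu$.*

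*In particular, the vectors $fX$ span $(T_XY)^\perp$ if $X\notin\Pi$.*

*Proof.* Choose a real linear projection onto $\operatorname{span}Y$ that maps $\operatorname{span}Z'$ into $\Pi$. Pull back the quadrics defining $Y$ in its span. They vanish on $Z'$, since $\Pi\subset Y$. Together with the linear forms in $Y^\perp$, they generate the ideal of $Y$. This proves (a). Part (b) is immediate. □

**Lemma 3.3.** *We have $\ker q\subset Z$. No end is contained in $\ker q$, and a general point of an end has rank $L$.*

*Proof.* Let $v\in\ker q$ be real, and let $q_t$ be a curve in $B$ with velocity $f\in\mathcal I$. The rank of $q_t$ is constant, so $v$ extends to a smooth curve in $\ker q_t$. Then $fv+q\dot v=0$, and hence $f(v)=0$. Thus $v\otimes v\in\operatorname{span}F(q)$. By Lemma 3.1(c), $v\otimes v\in F(q)$, so $v\in Z(q)$.

Suppose that an end $Y$ lies in $\ker q$. Then $Y=\ker q$. Choose a real $X\in Y\setminus\Pi$ whose rank $\ell$ is maximal on $Y$. Let $T$ be the tangent space at $X$ to the manifold of matrices of rank $\ell$. Then $\ker q\subset T\ne E$.

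For each $f\in\mathcal I$, Lemma 3.1(b) gives a lift of constant rank with $q_tX_t=0$. So $fX=-q\dot X\in qT$. By Lemma 3.2, these vectors span $(\ker q)^\perp=qE$. Hence $E=T+\ker q=T$, a contradiction.

Finally, let $X\in Z(q)$ have rank less than $L$. Then $q(X+tM)\ge0$ for all real $t$ and all matrices $M$ of rank one, so $qX=0$. The last assertion follows. □

### 3.3. The inverse Hessian

Let $Y$ be an end. Call $X\in Y$ *good* if it is a real smooth point of $Y$, has rank $L$, and lies outside $\Pi$. Good points are Zariski dense in $Y$. Each is a minimum of $q|_V$. Let $h_X$ be half the Hessian of $q|_V$ at $X$.

Choose bases in which $X=\begin{pmatrix}A&0\\0&0\end{pmatrix}$, with $A$ invertible of size $L$. Then $T_XV=\{v:v_{22}=0\}$. The functional $\langle qX,\cdot\rangle$ vanishes on $T_XV$, so it is a functional $H$ of the block $(2,2)$. Near $X$, the variety $V$ is the graph $M_{22}=M_{21}M_{11}^{-1}M_{12}$. Therefore
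$$h_X(v,v)=q(v)+2H\big(v_{21}A^{-1}v_{12}\big).\tag{3}$$
By density, the complex points of $Y$ of rank $L$ are also critical points of $q$ on the determinantal variety, and (3) holds there too.

**Lemma 3.4.** *At a good point $X$, the form $h_X$ is positive semidefinite with kernel $T_XY$.*

*For $\xi,\eta\in(T_XY)^\perp$, define $G_X(\xi,\eta)=\langle\eta,v\rangle$, where $h_X(v,\cdot)=\langle\xi,\cdot\rangle$ on $T_XV$. For fixed $f,g\in\mathcal I$ and real $\mu\in Y^\perp$, the functions*
$$X\mapsto G_X(fX,gX)\qquad\text{and}\qquad X\mapsto G_X(fX,\mu)$$
*on the good points are restrictions of a quadratic form and a linear form, respectively.*

*Proof.* Clearly $h_X$ is positive semidefinite, and its kernel contains $T_XY$. Fix a curve $q_t$ in $B$ with velocity $f$, and lift $X$ by Lemma 3.1(b). Each $X_t$ is a critical point of $q_t|_V$. Differentiating this condition gives
$$h_X(\dot X,v)+\langle fX,v\rangle=0,\qquad v\in T_XV.$$
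So the kernel of $h_X$ is orthogonal to every $fX$, and by Lemma 3.2 it equals $T_XY$. We also obtain, for any lift,
$$G_X(fX,\eta)=-\langle\eta,\dot X\rangle.\tag{4}$$

Extend $g$ to a smooth field $g_t\in T_{q_t}B=\mathcal I(q_t)$. Differentiating $g_t(X_t)=0$ and using (4) gives
$$G_X(fX,gX)=\tfrac12\dot g(X).$$
The quadratic form $\dot g$ does not depend on $X$.

Next, choose a basis $X^1,\dots,X^m$ of $\operatorname{span}Y$ consisting of good points, and write $X=\sum c_iX^i$. Lift the tuple $(X^1,\dots,X^m,X)$ with constant dimension of the span. Then $\dot X-\sum c_i\dot X^i\in\operatorname{span}Y$. By (4),
$$G_X(fX,\mu)=\sum_ic_i\,G_{X^i}(fX^i,\mu),$$
which is linear in $X$. □

### 3.4. A degree count

**Proposition 3.5.** *If $J,K\ge3$, then $Z$ is finite.*

*Proof.* Suppose that $Y$ is an end of positive dimension and of degree $d$.

*Step 1. A curve.* Cut $Y$ transversally by a general real linear subspace of $\operatorname{span}Y$, obtaining a rational normal curve $\Gamma$ of degree $d$ in the smooth locus of $Y$. We can require $\Gamma$ to contain a good point outside $\ker q$, since this holds on a nonempty Euclidean open set of subspaces. Then $\Gamma\cong\mathbb P^1$ over $\mathbb R$, and all but finitely many of its real points are good. Since $Z\cap\operatorname{span}Y=Y$, we have $Z\cap\operatorname{span}\Gamma=\Gamma$.

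A linear space $\Lambda\subset Z$ that does not contain $\Gamma$ meets $\Gamma$ in at most one reduced point. Otherwise $\Lambda$ would contain a secant or tangent line of $\Gamma$. That line would lie in $Z\cap\operatorname{span}\Gamma$, and so would equal $\Gamma$. Applying this to $\ker q$ and to $\Pi$ gives two facts.

(i) The vector $qX$ has at most one zero on $\Gamma$, counted with multiplicity.

(ii) The curve $\Gamma$ meets $\Pi$ in at most one point. This point is real, and $\langle\lambda,X\rangle$ has a simple zero there for some real $\lambda\in Z'^\perp$.

*Step 2. Vector bundles.* The column spaces and row spaces of the general points of $\Gamma$ extend to subbundles $\mathcal U\subset\mathcal O^J$ and $\mathcal W\subset\mathcal O^K$ of rank $L$. Let their degrees be $-u$ and $-w$, where $u,w\ge0$. The spaces $T_XV$ extend to the subbundle $\mathcal T\subset\mathcal O^N$ with quotient $(\mathcal O^J/\mathcal U)\otimes(\mathcal O^K/\mathcal W)$. Hence
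$$\deg\mathcal T=-(K-L)u-(J-L)w.$$

The spaces $T_XY$ form a subbundle $\mathcal S\subset\mathcal T$. It contains the bundle of affine tangent spaces of $\Gamma$, which is $\mathcal O(1-d)^{\oplus2}$. The quotient is trivial by transversality, so $\deg\mathcal S=2-2d$. For $\mathcal M=\mathcal T/\mathcal S$ we get
$$\deg\mathcal M=2d-2-(K-L)u-(J-L)w.\tag{5}$$
By (3) and Lemma 3.4, $h$ is a rational symmetric form on $\mathcal M$, nondegenerate at a general point. Its inverse is a rational form $G$ on $\mathcal M^*=\mathcal S^\perp/\mathcal T^\perp$, equal to $G_X$ at good points.

*Step 3. The form $G$ has no poles.* The identities of Lemma 3.4 hold at infinitely many points of $\Gamma$, so they hold as identities of rational functions. By Lemma 3.2(a), the sections $gX$ and $\mu$ generate $\mathcal S^\perp$. Thus $G(fX,\xi)$ is regular for every $f\in\mathcal I$ and every regular local section $\xi$ of $\mathcal S^\perp$. By Lemma 3.2(b), so is $\langle\lambda,X\rangle G(\mu,\xi)$.

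It follows that $G$ is regular outside $\Pi$ and has at most a simple pole at the real point in (ii). For a real section $\xi$, the function $G(\xi,\xi)$ is nonnegative at real points on both sides of that point. It therefore cannot have a simple pole there. By polarization, $G$ is regular everywhere. In particular, $\det G$ has exactly $2\deg\mathcal M$ zeros, counted with multiplicity.

*Step 4. Each drop in rank gives zeros of $\det G$.* Fix a point of $\Gamma$, a local coordinate $t$ centred there, and a nonvanishing local representative $X(t)$. By the Smith normal form, there are local frames of $\mathcal O^J$ and $\mathcal O^K$, extending frames of $\mathcal U$ and $\mathcal W$, in which
$$A=\operatorname{diag}(t^{\alpha_1},\dots,t^{\alpha_L}),\qquad0=\alpha_1\le\dots\le\alpha_L.$$
Let $\beta$ be the order of vanishing of $qX(t)$. Then $H(E_{jk})$ has order $\beta$ for some matrix unit $E_{jk}$ with $j,k>L$.

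Consider the sections $E_{ji}$ and $E_{ik}$ of $\mathcal T$ for those $i\le L$ with $\alpha_i>\beta$. By (3), $h(E_{ji},E_{ik})$ has a pole of order $\alpha_i-\beta$, and all other pairings of these sections are regular. Their Gram determinant thus has a pole of order $2\sum_i\max\{\alpha_i-\beta,0\}$.

On the other hand, $G$ is regular. By its Smith normal form and the Cauchy–Binet formula, any Gram determinant of $h=G^{-1}$ on regular sections has pole order at most $\operatorname{ord}\det G$. Since $\alpha_1=0$, we conclude that
$$\operatorname{ord}\det G\ \ge\ 2\sum_i\max\{\alpha_i-\beta,0\}\ \ge\ 2\Big(\sum_i\alpha_i-(L-1)\beta\Big).\tag{6}$$

*Step 5. The contradiction.* The determinant of $A$ is a section of $\det\mathcal U\otimes\det\mathcal W\otimes\mathcal O(Ld)$. So the sum of all the $\alpha_i$ over all points of $\Gamma$ is $Ld-u-w$. By (i), the sum of the $\beta$ is at most $1$. Summing (6) gives
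$$\deg\mathcal M\ge Ld-u-w-(L-1).$$
With (5), this becomes
$$(L-2)(d-1)+1+(K-L-1)u+(J-L-1)w\le0.\tag{7}$$
If $L\ge2$, the left side is at least $1$. If $L=1$, all the $\alpha_i$ vanish, so $u+w=d$. Since $J,K\ge3$, the left side of (7) is then at least $2-d+u+w=2$. Both cases are impossible. □

*Proof of Theorem 1.6.* By Proposition 3.5 and Section 3.2, $Z$ consists of $N$ independent real points, each of which is an end. They have rank $L$ by Lemma 3.3. By Lemma 3.4, the Hessian of $q|_V$ at each of them has only that line as its kernel. Hence $q$ is a certificate. □

## 4. Conclusion

For real tensors and equal ranks $L<\min\{J,K\}$, we have determined exactly which numbers of terms occur in essentially unique decompositions in an orthogonal frame. When $J,K\ge3$, the only restrictions are $R\le I$ and $R\le JK$, even where generic uniqueness fails. Throughout this range, identifiable decompositions arise as least squares fits of an open set of data. Our proof of the existence of certificates is not explicit, and for unequal ranks we have only the sufficient condition of Theorem 1.5. The exact answer for unequal ranks, and the analogue for unitary frames over $\mathbb C$, are left open.
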